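# Sharp Convergence of FedACT: Error Floor and Stability Threshold of Coordinate Trust Modulation under Data Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

FedACT (Li et al. 2026) mixes a local AdamW direction with a global correction of strength $\rho$, amplifies a fraction $\tau$ of the coordinates, and attenuates the rest. Its known $\mathcal O(T^{-1/2})$ guarantee requires both $\rho$ and $1-\tau$ to vanish as $T^{-1/4}$. In this paper, we prove a stronger theorem for the same algorithm. It allows constant $\rho<\tau$, gives linear speedup, needs no gradient bound, and covers partial participation, local momentum, and client-specific preconditioners. In the setting of Li et al., the remaining error floor is of order
$$(1-\tau)^2\Big[\frac{\lceil(1-\tau)d\rceil}{d}(\sigma^2+\zeta^2)+\frac{\rho^2\sigma^2}{NK}\Big].$$
We match every term with a lower bound, which yields a necessary and sufficient condition for the rate $T^{-1/2}$. We also show that the threshold $\rho<\tau$ is exact: for $\rho\ge\tau$, convergence can fail without noise or heterogeneity. Finally, feeding back the unmodulated direction removes the floor for every fixed $\tau$.

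## 1 Introduction

Adaptive local optimizers are widely used in federated learning, usually with a global correction that limits client drift (Sun et al. 2023; Liu et al. 2026). FedACT (Li et al. 2026) adds a coordinate-level step. Each client ranks the coordinates of its corrected direction by their agreement with the current gradient and rescales them accordingly.

However, the existing analysis treats both the correction and the rescaling as worst-case errors. For fixed parameters it leaves a floor $\mathcal O((\rho^2+(1-\tau)^2)G^2)$, where $G$ bounds all stochastic gradients. This floor persists even for identical clients with exact gradients. The rate $T^{-1/2}$ follows only when both mechanisms are switched off as $T$ grows.

Some error is in fact unavoidable, because the rescaling depends on the gradient being rescaled. We call this effect ***trust bias***. This leads to the question: ***how large is the trust bias, and for which $\rho$ and $\tau$ does FedACT converge?***

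We make the following contributions:

- We prove a **stronger convergence theorem** for unmodified FedACT (Theorem 1). The rate $T^{-1/2}$ holds with constant $\rho$. In high dimension, it also holds with $1-\tau\asymp T^{-1/6}$ and $\rho\asymp T^{-1/12}$.
- We prove **matching lower bounds** for the floor in the setting of Li et al. (Theorem 2), and show that $\rho<\tau$ is the **exact convergence threshold** (Theorem 3).
- We show that a change to the feedback signal gives **exact convergence with a fixed trust ratio** and linear speedup (Theorem 4).

## 2 Related Work

**Federated Optimization with Global Momentum.** Karimireddy et al. (2020) give the standard nonconvex rate of FedAvg under client sampling. FedCM (Xu et al. 2021) adds the previous global update to each local step. Cheng et al. (2024) show that, under full participation, this removes the need for a heterogeneity bound. These analyses use the linearity of the local direction in the gradient, which coordinate selection destroys. The auxiliary sequence in our proof is a standard device for momentum methods (e.g., Yu, Jin, and Yang 2019).

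**Bias of Client-Specific Adaptivity.** Local adaptive methods can converge to nonstationary points (Wang et al. 2021). Chen et al. (2025) avoid this by adding control variates before moment estimation. Apart from Li et al., the closest result is that of Liu (2026), who bounds the error of momentum-free local methods by their squared distance from a shared preconditioner and exhibits a nonstationary fixed point. Our condition (P2) is modeled on that work. Viewing the modulation as a preconditioner, Liu's bound gives a floor $(1-\tau)^2(\sigma^2+\zeta^2)$ when there is no correction or momentum. We gain the factor $\lceil(1-\tau)d\rceil/d$, allow both correction and momentum, and prove tightness.

**Coordinate Selection.** Cautious optimizers (Liang et al. 2024) and MGUP (Chang and Yuan 2025) introduced alignment-based modulation. Centralized MGUP converges with a fixed $\tau$ when its momentum parameter tends to one. Theorem 2(a) shows that no choice of momentum achieves this for FedACT with heterogeneous clients. Our selection lemma extends the top-$k$ contraction inequality (Stich, Cordonnier, and Jaggi 2018). Our lower bounds draw on the three-client top-$k$ example of Beznosikov et al. (2023), the rare large gradients of Reddi, Kale, and Kumar (2018), and the interpolation of a prescribed trajectory in Cartis, Gould, and Toint (2010). Theorem 4 uses the moving-average argument of Guo et al. (2021) and Cheng et al. (2024).

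## 3 Motivation: From Worst-Case Perturbation to Trust Bias

**Observation 1: The global correction contributes descent.** Unrolled over rounds, the correction is a sum of past gradients with positive diagonal weights. These weights shrink by a factor of at most $\rho/\tau$ per round. For $\rho<\tau$ and small steps, the correction therefore acts like a preconditioned current gradient. For $\rho\ge\tau$, a trusted coordinate need never forget.

**Observation 2: Modulation alters only a small part of the update.** Up to a common factor, it changes a fraction of about $1-\tau$ of the coordinates, each by a relative amount $1-\tau^2$. Without correction or momentum, these are the smallest coordinates. This suggests a squared bias of order $(1-\tau)^3$.

**Observation 3: The altered part does not average out.** Take $d=2$, $\tau=1/2$, and no correction. The client gradients $(1,3)$, $(1,-3)$, $(-2,0)$ have mean zero. After modulation they become $(\frac12,6)$, $(\frac12,-6)$, $(-4,0)$, with mean $(-1,0)$.

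## 4 Methodology: FedACT and Unmodulated Feedback

### 4.1 Corrected Adaptive Updates

The goal is to minimize $f=\frac1N\sum_{i=1}^Nf_i$ over $\mathbb R^d$. In round $r=0,\dots,R-1$, the server draws a uniformly random set $\mathcal S_r$ of $S$ clients, independently of the past. Each selected client starts from $x_i^{r,0}=x^r$ and $m_i^{r,0}=0$. For $k=1,\dots,K$, it draws a stochastic gradient $g_i^{r,k}$ at $x_i^{r,k-1}$ and forms
$$m_i^{r,k}=\beta_1m_i^{r,k-1}+(1-\beta_1)g_i^{r,k},\qquad \hat m_i^{r,k}=\frac{m_i^{r,k}}{1-\beta_1^k},\qquad u_i^{r,k}=(1-\rho)H_i^{r,k}\hat m_i^{r,k}+\rho\Delta^{r-1}.$$
Here $\rho,\beta_1\in[0,1)$, the preconditioner $H_i^{r,k}$ is diagonal, and $\Delta^{-1}=0$. As in the theorem of Li et al., there is no weight decay.

### 4.2 Trust Modulation and Aggregation

For $\tau\in(0,1]$, set
$$\alpha=1/\tau,\qquad b=d-\lfloor\tau d\rfloor,\qquad \theta=b/d\in[1-\tau,\;1-\tau+1/d).$$
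Let $B_i^{r,k}$ index the $b$ smallest entries of the score $s_i^{r,k}=u_i^{r,k}\odot g_i^{r,k}$, with ties broken by index. The vector $\phi_i^{r,k}$ equals $\tau$ on $B_i^{r,k}$ and $\alpha$ elsewhere. Writing $\operatorname{avg}=\frac1{SK}\sum_{i\in\mathcal S_r}\sum_{k=1}^K$, the updates are
$$p_i^{r,k}=\phi_i^{r,k}\odot u_i^{r,k},\qquad x_i^{r,k}=x_i^{r,k-1}-\eta p_i^{r,k},\qquad x^{r+1}=x^r-h\operatorname{avg}p_i^{r,k}.$$
Here $h=\eta_g\eta K$, with a server stepsize $\eta_g\ge1$. We study two choices of feedback:
$$\textbf{FedACT: }\ \Delta^r=\operatorname{avg}p_i^{r,k},\qquad\qquad \textbf{FedACT-U: }\ \Delta^r=\operatorname{avg}u_i^{r,k}.$$
FedACT-U still moves both the local and the global models along modulated directions. It costs one more uploaded vector per round and needs no client state.

**Special cases.** FedACT with $\eta_g=1$ and the Adam preconditioner is the algorithm of Li et al. Their theorem concerns $\beta_1=0$, $S=N$, and a shared predictable preconditioner.

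## 5 Convergence Analysis

All proofs are in the Appendix. Let $T=RK$ and $\bar x^{r,k}=\frac1S\sum_{i\in\mathcal S_r}x_i^{r,k}$. We bound both
$$\mathcal G=\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla f(x^r)\|^2\qquad\text{and}\qquad\bar{\mathcal G}=\frac1T\sum_{r=0}^{R-1}\sum_{k=0}^{K-1}\mathbb E\|\nabla f(\bar x^{r,k})\|^2.$$
The second is the measure used by Li et al.

We assume $L$-smooth local objectives, an initial gap of at most $\Delta_f$, gradient variance at most $\sigma^2$, and heterogeneity at most $\zeta^2$ (Appendix A.1). We also assume $\mu I\preceq H_i^{r,k}\preceq MI$, write $\kappa=M/\mu$, and require one of the following.

- **(P1)** The setting of Li et al.: $\beta_1=0$, $S=N$, and $H_i^{r,k}=\bar H^{r,k}$ is shared and determined before the gradients of step $(r,k)$ are drawn. Set $\delta=0$.
- **(P2)** $H_i^{r,k}$ may depend on the client and on its current gradient, but $\|H_i^{r,k}-\bar H^r\|\le\delta_rM$. Here $\delta_r$ is deterministic, and $0\preceq\bar H^r\preceq MI$ is determined before round $r$. Set $\delta^2=\frac1R\sum_r\delta_r^2$.

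Define
$$V=\frac{\sigma^2}{SK}+\frac{N-S}{S(N-1)}\zeta^2,\qquad \varsigma^2=\zeta^2+\frac{\sigma^2}K,\qquad \nu^2=\zeta^2+\sigma^2\min\Big\{1,\;1-\beta_1+\frac{1+\ln K}K\Big\}.$$
The second term of $V$ is zero when $S=N$.

### 5.1 Convergence Rate

**Theorem 1 (Convergence of FedACT).** *Suppose $\tau-\rho\ge\varepsilon>0$. There are $c,C>0$, depending only on $\varepsilon$ and $\kappa$, such that $LMh\le c$ implies*
$$\max\{\mathcal G,\bar{\mathcal G}\}\le C\Big[\frac{\Delta_f}{MhR}+LMhV+(LM\eta K)^2\varsigma^2+\mathcal B\Big],$$
*where*
$$\mathcal B=(1-\tau)^2\Big[\theta\nu^2+\rho^2V+\min\{\nu^2,\beta_1^2\sigma^2\}\Big]+\delta^2\nu^2.$$
*In particular, a suitable $\eta$ gives*
$$\max\{\mathcal G,\bar{\mathcal G}\}=\mathcal O\bigg(\sqrt{\frac{L\Delta_fV}R}+\Big(\frac{L\Delta_f\varsigma}{\eta_gR}\Big)^{2/3}+\frac{L\Delta_f}R+\mathcal B\bigg).$$

Under full participation, the leading term is $\sqrt{L\Delta_f\sigma^2/(NT)}$, which is a linear speedup in $N$. The correction strength enters $\mathcal B$ only through the product $(1-\tau)^2\rho^2V$. If $\sigma=\zeta=0$, the rate is $\mathcal O(L\Delta_f/R)$ for every fixed $\rho<\tau$.

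The theorem also covers the moment estimates that FedACT uses in practice. Let $v_i^{r,k}=\beta_2v_i^{r,k-1}+(1-\beta_2)g_i^{r,k}\odot g_i^{r,k}$, initialized at zero and averaged over the selected clients after each round. Let
$$\hat v_i^{r,k}=\frac{v_i^{r,k}}{1-\beta_2^{rK+k}},\qquad H_i^{r,k}=\operatorname{diag}\Big(\sqrt{\hat v_i^{r,k}}+\epsilon_0\Big)^{-1},\qquad\epsilon_0>0.$$

**Corollary 1 (Adam moments).** *Suppose $\|g_i^{r,k}\|_\infty\le G$. Let $\eta=\Theta(T^{-1/2})$, $1-\tau=\mathcal O(T^{-1/4})$, and $0<1-\beta_2=\mathcal O(T^{-1/2})$. Keep all other parameters fixed, including $\rho$, $\beta_1$, and $S$. Then $\max\{\mathcal G,\bar{\mathcal G}\}=\mathcal O(T^{-1/2})$.*

### 5.2 Tightness of the Error Floor

Under (P1), the floor is
$$\mathcal B=(1-\tau)^2\theta\zeta^2+\mathcal B_0\sigma^2,\qquad \mathcal B_0=(1-\tau)^2\Big(\theta+\frac{\rho^2}{NK}\Big).$$
Every term is attained, up to truncation at the initial scale $L\Delta_f$.

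**Theorem 2 (Trust bias).** *Let $S=N$, $1/d\le\tau<1$, and $L,\Delta_f>0$. There are convex instances with bounded stochastic gradients that satisfy the assumptions and have the following properties.*

*(a) Let $N\ge3$ and $\zeta>0$. On one noise-free instance, for all $\rho,\beta_1\in[0,1)$, all stepsizes, and all shared preconditioners,*
$$\|\nabla f(\bar x^{r,k})\|^2\ge\min\Big\{2L\Delta_f,\ \frac{2\tau}{225\kappa}(1-\tau)^2\theta\zeta^2\Big\}\qquad\text{for all }r,k.$$

*(b) Let $\sigma>0$, $\beta_1=0$, $H_i^{r,k}=MI$, and $\tau-\rho\ge\varepsilon$. On one instance with identical clients and i.i.d. additive noise, for all stepsizes and all $R\ge8/\mathcal B_0$,*
$$\mathcal G\ge c(\varepsilon)\min\{L\Delta_f,\ \mathcal B_0\sigma^2\}.$$

**Corollary 2 (Exact condition for the standard rate).** *Assume (P1) and $\sigma,\Delta_f>0$. Let $\rho,\tau,d$ depend on $T$, with $\tau-\rho\ge\varepsilon$ and $\tau d\ge1$, and keep the other problem parameters fixed. Some stepsize achieves worst-case error $\bar{\mathcal G}=\mathcal O(T^{-1/2})$ if and only if*
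$$(1-\tau)^2(\theta+\rho^2)=\mathcal O(T^{-1/2}).$$

Thus the requirement $\rho=\mathcal O(T^{-1/4})$ of Li et al. can be dropped. Their requirement $1-\tau=\mathcal O(T^{-1/4})$ is necessary when $d$ is fixed or $\rho>0$ is constant. When $d\ge T^{1/6}$ and $\rho=\mathcal O(T^{-1/12})$, it relaxes to $1-\tau=\mathcal O(T^{-1/6})$, and the exponent $1/6$ cannot be lowered.

### 5.3 The Stability Threshold

**Theorem 3 (Failure for $\rho\ge\tau$).** *Let $1/d\le\tau\le\rho<1$, $H_i^{r,k}=MI$, and $\eta_g=1$. There is $c=c(\rho,\tau,d)>0$ with the following property. For all $L,\Delta_f>0$, $K$, $\beta_1$, and $\eta\le1/(LM)$, some instance with bounded gradients and $\sigma=\zeta=0$ satisfies*
$$\|\nabla f(\bar x^{r,k})\|^2\ge cL\Delta_f/K\qquad\text{for all }r,k.$$

The default $\rho=\tau=1/2$ of Li et al. lies exactly on this threshold. Theorem 3 is a worst-case statement and does not conflict with the good accuracy they report there. Their ablations do show a collapse beyond the threshold. For ViT-Tiny under Dir-0.6, accuracy falls from 43.58% to 18.11% when $\rho$ rises from 0.5 to 0.75.

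### 5.4 Exact Convergence with a Fixed Trust Ratio

**Theorem 4 (Convergence of FedACT-U).** *For any $\tau\in(0,1]$, there are $c,C>0$ depending only on $\tau$ and $\kappa$ such that, for every $\rho\in[0,1)$ and $LMh=c(1-\rho)$,*
$$\max\{\mathcal G,\bar{\mathcal G}\}\le C\Big[\frac{L\Delta_f}{(1-\rho)R}+(1-\rho)V+\big((1-\rho)^2+\delta^2\big)\nu^2\Big].$$
*A suitable $\rho$ gives $\mathcal O\big(\sqrt{L\Delta_fV/R}+(L\Delta_f\nu/R)^{2/3}+L\Delta_f/R+\delta^2\nu^2\big)$.*

No trust bias remains. The last term is zero under (P1), and also when the preconditioner is frozen during each round.

## 6 Conclusion

We determined the order of the worst-case error floor of FedACT in the setting of its original analysis, and extended the upper bound to partial participation and Adam moments. The global correction creates no floor by itself, but it must stay strictly below the trust ratio. Coordinate selection creates a bias of order $(1-\tau)^3$ in high dimension, plus an interaction with the noise in the correction. Feeding back unmodulated directions removes both the floor and the threshold.

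## Appendix A: Convergence Analysis

### A.1 Assumptions

**Assumption 1 (Objective).** Each $\nabla f_i$ is $L$-Lipschitz, and $f(x^0)-\inf f\le\Delta_f$.

**Assumption 2 (Stochastic gradients).** Given the past, including $\mathcal S_r$, the errors $\xi_i^{r,k}=g_i^{r,k}-\nabla f_i(x_i^{r,k-1})$ are independent across clients, have mean zero, and have second moment at most $\sigma^2$.

**Assumption 3 (Heterogeneity).** For all $x$, $\frac1N\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$.

Replacing $(H,\Delta,\eta)$ by $(H/M,\Delta/M,M\eta)$ leaves the iterates unchanged. We therefore set $M=1$ and $\mu=1/\kappa$ in the proofs of all four theorems. Under (P2), write $\bar H^{r,k}=\bar H^r$. We omit the indices $(i,r,k)$ when they are clear.

In this appendix, $\lesssim$ hides constants that depend only on $\varepsilon$ and $\kappa$. Put $q=\rho\alpha$ and $\omega=(1-\rho)\alpha$. The margin $\tau-\rho\ge\varepsilon$ gives
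$$\min\{\tau,\,1-\rho,\,1-q\}\ge\varepsilon,\qquad \omega\le\alpha\le1/\varepsilon,\qquad 1-\tau\le\alpha-\tau\le2(1-\tau)/\varepsilon.\tag{1}$$

For an array $Y=(Y_i^{r,k})$, define the norm
$$\|Y\|_\star^2=\frac1R\sum_{r=0}^{R-1}\mathbb E\operatorname{avg}\|Y_i^{r,k}\|^2.$$
A sequence $(Y^r)$ is viewed as constant in $(i,k)$. Applying $\operatorname{avg}$ does not increase this norm. Neither does delaying a sequence by one round when $Y^{-1}=0$. Hence
$$Y^{-1}=0,\quad\|Y^r\|\le q\|Y^{r-1}\|+\|Z^r\|\quad\Longrightarrow\quad\|Y\|_\star\le\frac{\|Z\|_\star}{1-q}.\tag{2}$$
All norms below are finite, because gradients grow at most linearly and all coefficients are bounded.

### A.2 Consequences of the Algorithm

Write $g=G^r+z+e$, where
$$G^r=\nabla f(x^r),\qquad z_i^{r,k}=\nabla f_i(x^r)-G^r+\xi_i^{r,k},\qquad e_i^{r,k}=\nabla f_i(x_i^{r,k-1})-\nabla f_i(x^r).$$
The momentum is the convex combination $\hat m_i^{r,k}=\sum_{l\le k}a_{k,l}g_i^{r,l}$, with $a_{k,l}=(1-\beta_1)\beta_1^{k-l}/(1-\beta_1^k)$. Define $\hat z$ and $\hat e$ with the same weights, so that $\hat m=G^r+\hat z+\hat e$. Let
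$$\bar z^r=\operatorname{avg}\bar H^{r,k}\hat z_i^{r,k},\qquad\mathsf G=\|G\|_\star=\sqrt{\mathcal G},\qquad D^2=\frac1R\sum_r\max_{0\le k\le K}\mathbb E\frac1S\sum_{i\in\mathcal S_r}\|x_i^{r,k}-x^r\|^2.$$
Smoothness and Jensen's inequality give
$$\|e\|_\star\le LD,\qquad\|\hat e\|_\star\le LD,\qquad\bar{\mathcal G}\le2\mathsf G^2+2L^2D^2.\tag{3}$$

**Lemma 1 (Noise bounds).** *In every round:*

*(a) $\mathbb E\operatorname{avg}\|\hat z\|^2\le\nu^2$ and $\mathbb E\operatorname{avg}\|\hat z-z\|^2\le2\beta_1^2\sigma^2$.*

*(b) $\bar z^r$ has mean zero given the history before round $r$, and $\mathbb E\|\bar z^r\|^2\le6V$.*

*(c) For $k\le K$, $\mathbb E\frac1S\sum_{i\in\mathcal S_r}\|\sum_{l\le k}\bar H^{r,l}\hat z_i^{r,l}\|^2\le12K^2\varsigma^2$.*

*Proof.* Since $1-\beta_1^k\ge k(1-\beta_1)\beta_1^k$, we have
$$a_{k,l}\le(1-\beta_1)\beta_1^{k-l}+1/k.\tag{4}$$
Thus $\sum_la_{k,l}^2\le\max_la_{k,l}\le\min\{1,1-\beta_1+1/k\}$. The errors $\xi$ are uncorrelated with each other and with $\nabla f_i(x^r)-G^r$. Averaging over $k$ gives the first bound in (a). For the second, write
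$$\hat z_i^{r,k}-z_i^{r,k}=\sum_{l<k}a_{k,l}\xi_i^{r,l}-(1-a_{k,k})\xi_i^{r,k},$$
and use $\sum_{l<k}a_{k,l}=1-a_{k,k}\le\beta_1$.

By (4), the column sums $A_l=\sum_{k=l}^Ka_{k,l}$ are at most $1+\sum_{k=l}^K1/k$. Therefore
$$\sum_lA_l^2\le2K+2\sum_{k,k'\le K}\frac1{\max\{k,k'\}}\le6K.$$
Under (P2),
$$\bar z^r=\bar H^r\Big[\frac1S\sum_{i\in\mathcal S_r}\big(\nabla f_i(x^r)-G^r\big)+\frac1{SK}\sum_{i,l}A_l\xi_i^{r,l}\Big].$$
The two terms are centered and uncorrelated. The variance formula for sampling without replacement then gives (b). Under (P1), the heterogeneity terms cancel at each step, and the vectors $\bar H^{r,k}\xi_i^{r,k}$ are uncorrelated martingale differences. This again gives (b).

In (c), the heterogeneity part has mean square at most $K^2\zeta^2$. By the same arguments, the noise part has mean square at most $6K\sigma^2$. Adding them with a factor of two proves (c). ∎

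**Lemma 2 (Low-trust coordinates).** *Let $u=(1-\rho)Hg+y$, with $H$ diagonal and $\mu I\preceq H\preceq I$. If $B$ indexes the $b$ smallest entries of $u\odot g$, then*
$$\|\mathbf 1_B\odot g\|^2\le3\kappa\theta\|g\|^2+\frac{2\kappa^2}{(1-\rho)^2}\|y\|^2.$$

*Proof.* Put $t=1-\rho$, so that $s_j=tH_{jj}g_j^2+y_jg_j$. By Young's inequality,
$$\frac{t\mu}2g_j^2-\frac{y_j^2}{2t\mu}\le s_j\le\frac{3t}2g_j^2+\frac{y_j^2}{2t\mu}.$$
The $b$ smallest scores satisfy $\sum_{j\in B}s_j\le\theta\sum_js_j$. Use the lower estimate on the left and the upper estimate on the right, then rearrange. ∎

We now separate the part of the correction that is linear in the noise. Define
$$n^r=qn^{r-1}+\omega\bar z^r,\qquad n^{-1}=0,\qquad y^r=\Delta^r-n^r.$$
Substituting into $p=\phi\odot u$ gives the identity
$$p=\omega\bar H\hat z+qn^{r-1}+\phi\odot\big((1-\rho)HG^r+\rho y^{r-1}\big)+w,\tag{5}$$
where
$$w=(1-\rho)\phi\odot H\hat e+\omega(H-\bar H)\hat z-(\alpha\mathbf 1-\phi)\odot\big((1-\rho)H\hat z+\rho n^{r-1}\big).\tag{6}$$
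Let $\Phi^r=\operatorname{avg}\operatorname{diag}(\phi)$ and $\Gamma^r=(1-\rho)\operatorname{avg}[\operatorname{diag}(\phi)H]$. Averaging (5) gives
$$y^r=\rho\Phi^ry^{r-1}+\Gamma^rG^r+\operatorname{avg}w.\tag{7}$$
These matrices are diagonal. On every sample path, $0\preceq\rho\Phi^r\preceq qI$ and $\varepsilon^2\mu I\preceq\Gamma^r\preceq\omega I$.

### A.3 Second-Moment Bounds

Write $W=\|w\|_\star$.

**Lemma 3 (Correction and local drift).** *We have*
$$\|n\|_\star\lesssim\sqrt V,\qquad\|y\|_\star\lesssim\mathsf G+W,\qquad\|\Delta\|_\star\lesssim\mathsf G+W+\sqrt V,\qquad D\lesssim\eta K(\varsigma+\mathsf G+W).$$

*Proof.* The first two bounds follow from (2), Lemma 1(b), and (7). The third is their sum.

For the last, insert (5) into $x_i^{r,k}-x^r=-\eta\sum_{l\le k}p_i^{r,l}$. By Lemma 1(c), the first term of (5) contributes $\lesssim\eta K\varsigma$ to $D$. By Cauchy–Schwarz, the remaining terms contribute at most $\eta K$ times their $\star$-norm, which is $\lesssim\sqrt V+\mathsf G+W$. Finally, $V\le\varsigma^2$. ∎

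**Lemma 4 (Residual bound).** *There is $\lambda_0=\lambda_0(\varepsilon,\kappa)\in(0,1]$ such that $Lh\le\lambda\le\lambda_0$ implies*
$$W+LD\lesssim\lambda\mathsf G+\mathcal E,\qquad\mathcal E=L\eta K\varsigma+\lambda^{-1}\sqrt{\mathcal B}.$$
*The hidden constant does not depend on $\lambda$.*

*Proof.* Let $Z=\|\mathbf 1_B\odot\hat z\|_\star$. The vector $\alpha\mathbf 1-\phi$ is supported on $B$, and its entries are $\lesssim1-\tau$. Hence (6), (3), and Lemmas 1 and 3 give
$$W\lesssim LD+\delta\nu+(1-\tau)\big(Z+\rho\sqrt V\big).\tag{8}$$

Apply Lemma 2 with the perturbation $(1-\rho)H(\hat m-g)+\rho\Delta^{r-1}$. Since $\hat m-g=\hat z-z+\hat e-e$ and $g-\hat z=G^r+e+z-\hat z$, we obtain
$$\|\mathbf 1_B\odot\hat z\|\lesssim\sqrt\theta\|\hat z\|+\|\hat z-z\|+\|G^r\|+\|e\|+\|\hat e\|+\rho\|\Delta^{r-1}\|.$$
Take $\star$-norms and put $U=\mathsf G+LD+W$. Then
$$Z\lesssim\sqrt\theta\nu+\beta_1\sigma+\rho\sqrt V+U.$$
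We also have $Z\le\nu$. The map $t\mapsto\min\{\nu,t\}$ is subadditive on $[0,\infty)$ and is at most $\sqrt{\nu t}$. Therefore
$$Z\lesssim\sqrt\theta\nu+\min\{\nu,\beta_1\sigma\}+\rho\sqrt V+\sqrt{\nu U}.$$

Because $\theta\ge1-\tau$, we have $(1-\tau)^2\nu\le\sqrt{\mathcal B}$. Young's inequality then gives
$$(1-\tau)\sqrt{\nu U}\le\lambda U+\lambda^{-1}(1-\tau)^2\nu\le\lambda U+\lambda^{-1}\sqrt{\mathcal B}.$$
Substituting into (8) yields $W\lesssim LD+\lambda(\mathsf G+W)+\lambda^{-1}\sqrt{\mathcal B}$. By Lemma 3 and $L\eta K\le Lh\le\lambda$, it follows that
$$W+LD\lesssim\lambda(\mathsf G+W)+\mathcal E.$$
For small $\lambda_0$, the term $\lambda W$ is absorbed on the left. ∎

### A.4 Descent Lower Bound

**Lemma 5 (Descent of the correction).** *If $Lh\le1$, then*
$$\frac1R\sum_r\mathbb E\langle G^r,y^r\rangle\ge\varepsilon^2\mu\mathsf G^2-C\mathsf G\big(W+Lh(\mathsf G+\sqrt V)\big),$$
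*where $C=C(\varepsilon,\kappa)$.*

*Proof.* Define diagonal matrices by $P^{-1}=0$ and $P^r=\rho\Phi^rP^{r-1}+\Gamma^r$. For $r\ge0$,
$$\varepsilon^2\mu I\preceq P^r\preceq\frac\omega{1-q}I.$$
Set $G^{-1}=G^0$ and $\Xi^r=y^r-P^rG^r$, so that $\Xi^{-1}=0$. By (7),
$$\Xi^r=\rho\Phi^r\Xi^{r-1}+\rho\Phi^rP^{r-1}(G^{r-1}-G^r)+\operatorname{avg}w.$$
Since $\|G^{r-1}-G^r\|\le Lh\|\Delta^{r-1}\|$, inequality (2) gives $\|\Xi\|_\star\lesssim Lh\|\Delta\|_\star+W$. On every sample path,
$$\langle G^r,y^r\rangle\ge\varepsilon^2\mu\|G^r\|^2-\|G^r\|\|\Xi^r\|.$$
Average this inequality, and apply Cauchy–Schwarz and Lemma 3. ∎

### A.5 Convergence Rate

*Proof of Theorem 1.* Let $\tilde x^r=x^r-\frac{hq}{1-q}n^{r-1}$. This point is determined before round $r$, and
$$\tilde x^0=x^0,\qquad\tilde x^{r+1}=\tilde x^r-hy^r-\frac{h\omega}{1-q}\bar z^r.$$
Smoothness and Lemma 1(b) give
$$\mathbb Ef(\tilde x^{r+1})\le\mathbb Ef(\tilde x^r)-h\,\mathbb E\langle\nabla f(\tilde x^r),y^r\rangle+CLh^2\big(\mathbb E\|y^r\|^2+V\big).$$
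Moreover, $\|\nabla f(\tilde x^r)-G^r\|\lesssim Lh\|n^{r-1}\|$. Telescoping and using $\|n\|_\star^2\lesssim V$, we get
$$\frac1R\sum_r\mathbb E\langle G^r,y^r\rangle\le\frac{\Delta_f}{hR}+CLh\big(\|y\|_\star^2+V\big).$$
For $Lh\le\lambda\le\lambda_0$, Lemmas 3–5 now imply
$$\mathsf G^2\lesssim\frac{\Delta_f}{hR}+\lambda\mathsf G^2+\mathsf G\big(\mathcal E+Lh\sqrt V\big)+\mathcal E^2+LhV.$$
Fix $\lambda=c(\varepsilon,\kappa)$ small enough to absorb $\lambda\mathsf G^2$. Young's inequality then gives
$$\mathsf G^2\lesssim\frac{\Delta_f}{hR}+LhV+(L\eta K)^2\varsigma^2+\mathcal B.$$
By (3) and Lemma 4, the same bound holds for $\bar{\mathcal G}$. The tuned rate follows by taking
$$Lh=\min\Big\{c,\ \sqrt{\frac{L\Delta_f}{VR}},\ \Big(\frac{\eta_g^2L\Delta_f}{\varsigma^2R}\Big)^{1/3}\Big\}.\qquad∎$$

**Remark 1 (Arbitrary coefficients).** For arbitrary $\phi\in[\tau,1/\tau]^d$, the proof applies with $B=\{1,\dots,d\}$ and $\theta=1$. Without independence across clients, it applies with $\sigma^2/K$ in place of $\sigma^2/(SK)$. It therefore covers the full generality of the theorem of Li et al.

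*Proof of Corollary 1.* We use the original scale, in which $M=1/\epsilon_0$. For $r\ge1$, let $\tilde v^r=v_i^{r,0}/(1-\beta_2^{rK})$, which is common to all clients. Let $\bar H^r=\operatorname{diag}(\sqrt{\tilde v^r}+\epsilon_0)^{-1}$.

The vector $\hat v_i^{r,k}$ is a convex combination of $\tilde v^r$ and the squared gradients of the current round. In round $0$, it is a convex combination of squared gradients alone. By induction, all entries lie in $[0,G^2]$, so we may take $\kappa=1+G/\epsilon_0$.

For $r\ge1$, inequality (4) with $\beta_2$ in place of $\beta_1$ bounds the total weight of the current round:
$$\frac{1-\beta_2^k}{1-\beta_2^{rK+k}}\le\frac{K(1-\beta_2)}{1-\beta_2^{rK+k}}\le K(1-\beta_2)+\frac1r.$$
Using $|\sqrt s-\sqrt t|\le\sqrt{|s-t|}$, condition (P2) holds with $\delta_r^2=\kappa^2(K(1-\beta_2)+1/r)$, together with $\bar H^0=MI$ and $\delta_0=1$. Thus
$$\delta^2\le\kappa^2\Big(K(1-\beta_2)+\frac{2+\ln R}R\Big)=\mathcal O(T^{-1/2}).$$
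For large $T$, apply Theorem 1 with $\varepsilon=(1-\rho)/2$. ∎

## Appendix B: Lower Bounds

Let $m=\min\{b,d-b\}$ and $J=\{1,\dots,m\}$. Since $\lfloor\tau d\rfloor\ge\tau d/2$, we have $m/d\ge\tau\theta/2$. For $a>0$, let $\psi$ be a convex function with
$$\psi'(t)=\min\{a,(a+Lt)_+\}.$$
Both parts of Theorem 2 use
$$f(x)=\psi\big(\langle\mathbf 1_J,x\rangle/\sqrt m\big),\qquad x^0=0,\qquad a'=a/\sqrt m.$$
This function is $L$-smooth, with initial gap $a^2/(2L)$. Its partial derivatives lie in $[0,a']$ on $J$ and vanish elsewhere. Moreover, $\|\nabla f(x)\|=a$ whenever $\langle\mathbf 1_J,x\rangle\ge0$. It therefore suffices to show that FedACT moves uphill.

### B.1 Bias from Heterogeneity

*Proof of Theorem 2(a).* Split the clients into groups $\mathcal C_+$ and $\mathcal C_-$ of size $\lfloor N/3\rfloor$ and a remainder $\mathcal C_0$. Let $t=2\lfloor N/3\rfloor/N\in[2/5,2/3]$ and $A=\zeta/(3\sqrt{\kappa d})$. Set $f_i(x)=f(x)+\langle z_i,x\rangle$, where
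$$z_i=A\big(\mathbf 1_J\pm3\sqrt\kappa\,\mathbf 1_{J^c}\big)\quad(i\in\mathcal C_\pm),\qquad z_i=-\frac t{1-t}A\mathbf 1_J\quad(i\in\mathcal C_0).$$
Then $\sum_iz_i=0$ and $\|z_i\|\le\zeta$. Take the largest $a$ with $a^2\le2L\Delta_f$ and $a'\le\frac25(1-\tau)A$. Its square is at least the claimed bound.

We show by induction that $\Delta^{r-1}$ is nonpositive on $J$ and zero elsewhere. Suppose this holds at the start of round $r$, and consider any local step.

- For $i\in\mathcal C_0$, both $g_j$ and $u_j$ are negative on $J$ and zero elsewhere. Since $m\le d-b$, every $j\in J$ has $\phi_j=\alpha$.
- For $i\in\mathcal C_\pm$, we have $g_j,\hat m_j\in[A,2A]$ on $J$. The scores are at most $4(1-\rho)A^2$ on $J$ and at least $9(1-\rho)A^2$ elsewhere. Since $m\le b$, every $j\in J$ has $\phi_j=\tau$.

The groups $\mathcal C_+$ and $\mathcal C_-$ have identical trajectories on $J$ and identical scores. Their directions outside $J$ therefore cancel. For $j\in J$,
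$$\frac1N\sum_i\phi_{i,j}\hat m_{i,j}\le-(\alpha-\tau)tA+\alpha a'\le0,$$
because $(\alpha-\tau)/\alpha\ge1-\tau$. The preconditioner is shared and $\Delta_j^{r-1}\le0$, so $\frac1N\sum_ip_{i,j}\le0$ at every step. This closes the induction and shows that $\langle\mathbf 1_J,\bar x^{r,k}\rangle\ge0$ throughout. ∎

### B.2 Bias from Stochastic Gradients

*Proof of Theorem 2(b).* Hidden constants depend only on $\varepsilon$. Put $\varpi_0=\varepsilon^4/320$, and choose parameters as follows.

| Case | Condition | $\chi$ | $\varpi$ | $A^2$ | $\varrho$ |
|---|---|---|---|---|---|
| I | $\theta\ge\rho^2/(NK)$ | $1$ | $\varpi_0$ | $\sigma^2/(25\varpi d)$ | $1$ |
| II | $\theta<\rho^2/(NK)$ | $0$ | $\varpi_0/(NK)$ | $\sigma^2/(25\varpi m)$ | $\rho$ |

Let $y=\varepsilon^2\varrho\varpi A/8$. Take the largest $a$ with $a^2\le2L\Delta_f$ and $a'\le\varepsilon^2(1-\tau)y/4$. In both cases, $2a'\le\varpi A$ and $a^2\gtrsim\min\{L\Delta_f,\mathcal B_0\sigma^2\}$.

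**The noise.** All clients have objective $f$. Each gradient receives an independent draw of one of three types:

- *quiet*, with probability $1-3\varpi$: the vector $-2a'\mathbf 1_J$;
- *up*, with probability $2\varpi$: the vector $A(\mathbf 1_J\pm3\chi\mathbf 1_{J^c})$, with a fair sign;
- *down*, with probability $\varpi$: the vector $-A'\mathbf 1_J$, where $A'=2A-2a'(1-3\varpi)/\varpi\in[A,2A]$.

The mean is zero, and the variance is at most $7m\varpi A^2+18\chi d\varpi A^2\le\sigma^2$.

**Size of the correction.** Let $F^r$ be the fraction of non-quiet draws in round $r$. Then $\mathbb EF^r=3\varpi$ and $\mathbb E(F^r)^2\le9\varpi^2+3\varpi/(NK)\lesssim\varpi^2$. Also,
$$\|\Delta^r\|_\infty\le q\|\Delta^{r-1}\|_\infty+\omega(2a'+3AF^r).$$
By (1), it follows that
$$\mathbb E\|\Delta^r\|_\infty\le10\varepsilon^{-2}\varpi A\le\varepsilon^2A/32,\qquad\mathbb E\|\Delta^r\|_\infty^2\lesssim\varpi^2A^2.\tag{9}$$

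**The attenuated part.** Fix a client, a step of round $r$, and $j\in J$. Let $Y=u_j\mathbf 1\{j\in B\}$. Write $\Delta=\Delta^{r-1}$, which is independent of the current draw.

On quiet and down draws, $g$ is negative on $J$ and zero elsewhere. At most $m\le\min\{b,d-b\}$ scores are nonzero. Hence every negative score lies in $B$, and no positive score does. This gives $Y=(u_j)_+\ge0$. On quiet draws, in particular, $Y\ge\rho(\Delta_j)_+-2a'$. On up draws, $g_j>0$, so $Y\ge-\rho|\Delta_j|$. Thus $Y\ge0$ in round $0$.

We claim that
$$\mathbb EY\ge y\quad(r\ge1),\qquad\mathbb EY^2\lesssim y^2\quad(r\ge0).\tag{10}$$

*Case I.* By (9) and Markov's inequality, $\|\Delta\|_\infty\le\varepsilon A/2$ with probability at least $1/2$. On this event, an up draw has scores at most $5(1-\rho)A^2$ on $J$ and at least $7(1-\rho)A^2$ elsewhere. Then $J\subseteq B$ and $Y\ge\varepsilon A/2$. Consequently,
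$$\mathbb EY\ge2\varpi\big(\varepsilon A/4-\varepsilon^2A/32\big)\ge y.$$
The second claim follows from $|Y|\le3A+\|\Delta\|_\infty$, (9), and $A\lesssim y$.

*Case II.* Consider the event that a round $s\ge0$ has exactly one up draw and all other draws quiet. It is independent of $\Delta^{s-1}$, and its probability is at least $2\varpi_0(1-3\varpi_0)\ge\varpi_0$. On this event,
$$\Delta_j^s\ge\frac{\varepsilon^2A}{NK}-\|\Delta^{s-1}\|_\infty-\frac{2a'}\varepsilon.$$
By (9) and $\varpi=\varpi_0/(NK)$, the right side has mean at least $\varepsilon^2A/(2NK)$. Hence $\mathbb E(\Delta_j^s)_+\ge\varepsilon^2\varpi A/2$. For $r\ge1$, we get
$$\mathbb EY\ge\frac\rho2\cdot\frac{\varepsilon^2\varpi A}2-2a'-2\varpi\rho\,\frac{\varepsilon^2A}{32}=\frac32y-2a'\ge y.$$
All scores outside $J$ vanish in this case, so $j\in B$ forces $u_jg_j\le0$. This implies $|Y|\le\rho|\Delta_j|$, and (9) completes the proof of (10).

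**Uphill motion.** Let $\bar\Delta^r$, $\bar Y^r$, $\bar a^r$, and $\bar\xi^r$ be the averages of $\Delta_j^r$, $Y$, the true partial derivative, and the noise, taken over $j\in J$ and over all clients and steps of round $r$. Then
$$\bar\Delta^r=q\bar\Delta^{r-1}+\omega(\bar a^r+\bar\xi^r)-(\alpha-\tau)\bar Y^r.$$
Consequently,
$$X^r:=\frac{\langle\mathbf 1_J,x^r\rangle}{hm}=\sum_{s<r}\Lambda_{r,s}\big[(\alpha-\tau)\bar Y^s-\omega\bar a^s-\omega\bar\xi^s\big],\qquad\Lambda_{r,s}=\sum_{l=0}^{r-1-s}q^l\in[1,1/\varepsilon].$$
We have $\bar a^s\in[0,a']$. The $\bar\xi^s$ are independent and centered, with variance at most $7\varpi A^2/(NK)\lesssim y^2/\varrho^2$. For $r\ge2/((1-\tau)\varrho)^2$, equations (1) and (10) therefore give
$$\mathbb EX^r\ge(r-1)(1-\tau)y-\frac{ra'}{\varepsilon^2}\ge\frac{r(1-\tau)y}4,$$
$$\sqrt{\mathbb E(X^r)^2}\lesssim r(1-\tau)y+\frac{\sqrt r\,y}\varrho\lesssim r(1-\tau)y.$$
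By Cauchy–Schwarz, $\Pr(X^r>0)\ge(\mathbb EX^r)^2/\mathbb E(X^r)^2\gtrsim1$.

Finally, $\mathcal B_0\le2(1-\tau)^2\varrho^2$ in both cases. When $R\ge8/\mathcal B_0$, the estimate therefore applies to every $r\ge R/2$. Hence $\mathcal G\gtrsim a^2$. ∎

*Proof of Corollary 2.* With $N$ and $K$ fixed, the stated condition is equivalent to $\mathcal B_0=\mathcal O(T^{-1/2})$. If it holds, apply Theorem 1 with $\eta=\Theta(T^{-1/2})$. Otherwise, $\sqrt T\mathcal B_0\to\infty$ along a subsequence, on which eventually $R\ge8/\mathcal B_0$. Theorem 2(b) and $\bar{\mathcal G}\ge\mathcal G/K$ then give $\sqrt T\bar{\mathcal G}\to\infty$ along that subsequence, for every choice of stepsizes. ∎

### B.3 Failure at and above the Threshold

*Proof of Theorem 3.* Here $q\ge1$, and constants depend only on $\rho,\tau,d$. We first construct a function $F$ of constant smoothness for a given $\eta\le1$, and rescale at the end. Let $n=\lfloor\tau d\rfloor\in[1,d-1]$ and $c_0=2\alpha/(1-\rho)$.

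**A reference trajectory.** Index all local steps by $t$, and start at the origin. The first $n$ coordinates share a position $X_t$. They receive gradient $-c(X_t)$, for a positive function $c$ chosen below, and coefficient $\alpha$. Coordinate $n+1$ has position $Y_t$ and receives gradient $-1$ and coefficient $\tau$. All other coordinates stay at zero. Thus $X_{t+1}=X_t+\eta P_t$ and $Y_{t+1}=Y_t+\eta Q_t$, with
$$P_t=q\bar P+\omega\hat c_t,\qquad Q_t=\tau(\rho\bar Q+1-\rho)\le\tau.$$
Bars denote averages over the previous round, and $\hat c_t$ is the momentum average of the values of $c$ in the current round.

First run this recursion with $c\equiv c_0$. The velocity $P_t$ is constant within each round and grows by at least $\omega c_0$ between rounds. End the *first phase* with the first round in which $P_t\ge\eta^{-1/2}$. This takes $\mathcal O(\eta^{-1/2})$ rounds, and the last velocity is at most $q\eta^{-1/2}+\omega c_0$. The final positions therefore satisfy $X_*,Y_*=\mathcal O(K)$.

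Now let $c$ equal $c_0$ on $(-\infty,X_*]$, equal $c_0\sqrt\eta$ on $[X_*+1,\infty)$, and be affine in between. The first phase is unchanged. Since $q\ge1$, all later steps have $P_t\ge\eta^{-1/2}$, and hence
$$X_{t+1}-X_t\ge\sqrt\eta,\qquad Y_{t+1}-Y_t\le\sqrt\eta\,(X_{t+1}-X_t).$$
It follows that $Y_t\le Y_*+\sqrt\eta X_t$ for all $t$.

**The prescribed coefficients are those of FedACT.** The first $n$ scores equal $c(X_t)P_t/\alpha$. They are at least $(1-\rho)c_0^2>1$ in the first phase and at least $c_0/\alpha>1$ afterwards. Coordinate $n+1$ has score $Q_t/\tau\le1$, and the other scores are zero. Thus the first $n$ coordinates are exactly the amplified ones.

**An objective with the prescribed gradients.** Take $\psi$ with $a=L=1$, and set
$$F(x)=\sum_{j\le n}U(x_j)+\psi\Big(Y_*+\frac{\sqrt\eta}n\sum_{j\le n}x_j-x_{n+1}\Big).$$
Along the trajectory, the argument of $\psi$ is nonnegative, so $\partial_{n+1}F=-1$. It remains to arrange $U'(X_t)=-c(X_t)-\sqrt\eta/n$ with $U$ bounded below.

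Set $U(0)=0$ and $U'=-c-\sqrt\eta/n$ on $(-\infty,X_*+1]$. Let $c_1=c_0+1/n$. The later iterates divide $[X_*+1,\infty)$ into intervals, and only the first can be shorter than $\sqrt\eta$. If it is, set $U'=-c_1\sqrt\eta$ there. Split every other interval into equal pieces of length $\ell\in[\sqrt\eta,2\sqrt\eta)$. On a piece $[s,s+\ell]$, set
$$U'(X)=-c_1\sqrt\eta\,\cos\big(2\pi(X-s)/\ell\big).$$
Then $U'$ has the required values at the iterates, is bounded, and is $2\pi c_1$-Lipschitz. Its integral over each piece is zero, so $\inf U\ge-\mathcal O(K)$.

Hence, for some $C\ge1$, the function $F$ is $C$-smooth and has initial gap at most $CK$. By induction, FedACT on $F$ follows the reference trajectory, along which $\|\nabla F\|\ge1$.

**Rescaling.** Given $L$, $\Delta_f$, and $\eta\le1/L$, let $L'=L/C$ and construct $F$ for the stepsize $\eta L'$. Set
$$f_i(x)=\frac{a^2}{L'}F(L'x/a),\qquad a^2=\frac{L\Delta_f}{C^2K}.$$
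This objective is $L$-smooth, with initial gap at most $\Delta_f$. Its iterates are those of $F$ multiplied by $a/L'$, and their gradients have norm at least $a$. ∎

## Appendix C: Analysis of FedACT-U

*Proof of Theorem 4.* Hidden constants depend only on $\tau$ and $\kappa$. Lemma 1 and (3) do not depend on the feedback rule, so they still hold. Write $\beta=1-\rho$ and $Lh=\lambda\beta$, with $\lambda\le1$. Set $G^{-1}=G^0$. The update rules give
$$LD\le\lambda\beta\|p\|_\star,\qquad\|(G^{r-1}-G^r)_r\|_\star\le\lambda\beta\|p\|_\star.\tag{11}$$

Define $P^{-1}=\mu I$ and $P^r=\rho P^{r-1}+\beta\operatorname{avg}H$, so that $\mu I\preceq P^r\preceq I$. The tracking error $\Xi^r=\Delta^r-P^rG^r$ satisfies $\|\Xi^{-1}\|^2\le\|G^0\|^2\le2L\Delta_f$ and
$$\Xi^r=\rho\Xi^{r-1}+\rho P^{r-1}(G^{r-1}-G^r)+\beta\bar z^r+\beta\operatorname{avg}\big[H\hat e+(H-\bar H)\hat z\big].$$
Unroll this recursion. By Lemma 1(b), the martingale part has second moment at most $6V\beta^2/(1-\rho^2)\le6\beta V$. The initial error decays geometrically. The other two parts are bounded by (2), with $\rho$ in place of $q$, and by (11). This gives
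$$\|(\Xi^{r-1})_r\|_\star\lesssim\sqrt{\frac{L\Delta_f}{\beta R}}+\sqrt{\beta V}+\delta\nu+\lambda\|p\|_\star.$$

Next, write $u=(\beta H+\rho P^{r-1})G^r+o$, where
$$o=\beta H(\hat z+\hat e)+\rho\Xi^{r-1}+\rho P^{r-1}(G^{r-1}-G^r).$$
Let $\mathcal E^2$ be the bracket in Theorem 4. Then $\|o\|_\star\lesssim\mathcal E+\lambda\|p\|_\star$ and $\|p\|_\star\le\alpha(\mathsf G+\|o\|_\star)$. For small $\lambda$, these imply
$$\|o\|_\star\lesssim\mathcal E+\lambda\mathsf G,\qquad\|p\|_\star\lesssim\mathsf G+\mathcal E.$$

The matrix $\beta H+\rho P^{r-1}$ is diagonal and at least $\mu I$. Hence, whichever coordinates are selected,
$$\langle G^r,p\rangle\ge\tau\mu\|G^r\|^2-\alpha\|G^r\|\|o\|.$$
Smoothness and telescoping give
$$\tau\mu\mathsf G^2\le\frac{\Delta_f}{hR}+\alpha\mathsf G\|o\|_\star+Lh\|p\|_\star^2.$$
Fix $\lambda=c(\tau,\kappa)$ small enough and apply Young's inequality to obtain $\mathsf G^2\lesssim\mathcal E^2$. Equations (3) and (11) give the same bound for $\bar{\mathcal G}$. The tuned rate follows from
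$$\beta=\min\Big\{1,\ \sqrt{\frac{L\Delta_f}{VR}},\ \Big(\frac{L\Delta_f}{\nu^2R}\Big)^{1/3}\Big\}.\qquad∎$$

## Appendix D: Limitations and Future Work

**Scope of Tightness.** The floor is matched under (P1), up to constants depending on $\varepsilon$ and $\kappa$. We have not optimized these constants. We do not claim that the additional terms for client sampling, local momentum, and preconditioner mismatch are tight.

**Theoretical Assumptions.** Weight decay is excluded. Corollary 1 uses a gradient bound to control the Adam preconditioner, although Theorem 1 needs none. Theorems 2(b) and 3 use a constant preconditioner, and the instance in Theorem 3 depends on the stepsize.

**Empirical Behavior.** All results concern worst-case stationarity, and we ran no experiments. Whether FedACT-U retains the accuracy gains of FedACT in Transformer training remains to be tested.
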